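# One Proximal Denoiser for All Inverse Problems: Convergent Plug-and-Play Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play (PnP) algorithms converge when the denoiser is a gradient step with contractive residual, because they then descend one fixed nonconvex functional. We ask how much restoration quality must be given up for this guarantee, and for the use of one denoiser across all degradations. We prove that the loss can be made arbitrarily small. Any reconstruction method that makes $T$ inexact evaluations of the data-fidelity gradient is reproduced by the limit of PnP with a single proximal denoiser, at a regularization parameter $\lambda$ independent of the dimension. Consequently, for every bounded prior, one denoiser approximates the posterior mean simultaneously for all forward operators. For local operators, such as blurs, decimations and masks, it matches every operator-specific estimator of a given receptive field up to an error polynomial in $\lambda$, at all image sizes. A polynomial error is unavoidable. Nonexpansive denoisers, and global minimizers of any fixed regularizer, suffer a constant loss.

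## 1. Introduction

An image observed through $y=Ax+\nu Z$, with $Z$ standard Gaussian, is usually restored by decreasing a functional
$$F=\lambda f+\phi ,\tag{1}$$
where $f$ measures the fit to $y$ and $\phi$ encodes the prior. Plug-and-Play methods (Venkatakrishnan et al., 2013) run a splitting algorithm with a denoiser $D$ in place of $\operatorname{Prox}_\phi$. Their appeal is that the same $D$ serves for every operator $A$.

Hurault, Leclaire and Papadakis (2022b) considered denoisers
$$D=\operatorname{Id}-\nabla g,\qquad \nabla g\ \ L\text{-Lipschitz},\quad L<1.\tag{2}$$
They proved that such a $D$ is the proximal operator of a possibly nonconvex $\phi$. They deduced that the PnP versions of proximal gradient descent (PGD), Douglas–Rachford splitting (DRS) and ADMM converge to stationary points of (1). In their experiments these schemes come close to DPIR (Zhang et al., 2021), which has no such guarantee.

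This leaves open whether something is necessarily lost. A convergent scheme applies the same conservative map at every step. It keeps no memory beyond the current image, and its denoiser is never told the operator. Unrolled networks and networks trained for one operator have none of these restrictions. There is also a theoretical reason to expect a loss: the posterior mean minimizes a functional of the form (1), but with a regularizer that depends on $A$ (Gribonval and Machart, 2013).

**Contributions.** We show that the convergent schemes, run without modification, can close this gap.

- One denoiser of the form (2) reproduces any first-order reconstruction method, with constants independent of the dimension (Theorem 4.2).
- For every bounded prior, one denoiser is Bayes optimal up to $\varepsilon$ for all operators at once (Theorem 5.1). For local operators, a polynomially small $\lambda$ suffices (Theorem 5.2).
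- On an explicit inpainting problem, the best excess risk lies between $c\lambda^3$ and $C\lambda^{c}$ in every dimension $n\ge3$. It stays above a constant for nonexpansive denoisers and for global minimizers (Theorem 5.3).

The stationary point that PnP reaches can therefore be a better estimator than the global minimizer for any choice of regularizer.

The positive results are existence theorems. The denoiser is built from exponentially many points, the admissible $\lambda$ is far below practical values, and the schemes start near a fixed image.

## 2. Related works

**Convergent PnP.** Gradient-step denoisers are due to Cohen et al. (2021) and Hurault et al. (2022a). Later work enlarges the range of $\lambda$ (Hurault et al., 2024), enforces the proximal structure through the architecture (Pritchard and Parhi, 2026), or allows decreasing noise levels (Hurault, 2026). These results concern convergence. Recovery bounds such as those of Liu et al. (2021) and Leong and Traonmilin (2025) require the operator to be well conditioned on a model set.

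**Regularizers and Bayes estimators.** The posterior mean is a penalized least-squares estimator for denoising (Gribonval, 2011) and for each fixed linear operator (Gribonval and Machart, 2013). Liu (2026) shows that one regularizer generally cannot reproduce posterior means at two noise levels. Theorem 5.3(iii) is an obstruction of the same kind. Our positive results avoid it by using the trajectory of the algorithm.

**Computing by descent.** Paths have been embedded in smooth potentials to prove hardness results (Fearnley et al., 2021), and in vector fields with dimension-free Lipschitz constants (Rubinstein, 2016). Closest in spirit, Abbe and Sandon (2020) and Abbe et al. (2021) emulate learning algorithms by gradient descent on a designed network, whose parameters serve as memory. In our setting there are no extra variables, and only the additive term $\phi$ can be designed.

## 3. Proximal denoisers with a prescribed landscape

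We use the per-pixel norm $\|x\|^2=\frac1n\sum_i x_i^2$, with the same factor $1/n$ on measurements. Gradients refer to the associated inner product. This changes neither the algorithms nor the Lipschitz constants, and it places $[0,1]^n$ in the unit ball. Balls $B(x,r)$ are closed, and $C$ denotes an absolute constant.

The first result turns an energy on an arbitrary compact set into a smooth potential with dimension-free curvature, without creating new traps. It is an entropic version of the regularization of Lasry and Lions (1986).

**Proposition 3.1** (proof in Appendix A). *Let $\mathcal K\subset B(0,16)$ be compact, $\rho\ge200$ and $\eta=\rho^{-2}$. Let $E:\mathcal K\to[-\rho,\rho]$ be continuous. There is a real-analytic $\Phi:\mathbb R^n\to\mathbb R$ with the following properties.*

*(i) $\|\nabla^2\Phi\|\le2\rho$ and $\|\nabla\Phi(x)\|\le2\rho(\|x\|+16)$. The Hessian is $C_\rho n^2$-Lipschitz, where $C_\rho$ depends only on $\rho$.*

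*(ii) The lower bound below holds for all $x$, and the upper bound for $\|x\|\le19$:*
$$\min_{c\in\mathcal K}\Big\{E(c)+\tfrac\rho2\|x-c\|^2\Big\}-\eta\ \le\ \Phi(x)\ \le\ \min_{c\in\mathcal K}\big\{E(c)+\rho\|x-c\|^2\big\}+\eta .$$

*(iii) Suppose $\Phi(x)+\eta\le\min E+\rho\gamma^2/2$ and $B(x,5\gamma)\subset\mathcal K$, with $\gamma>0$. If $E$ is a convex quadratic with Hessian at most $\kappa\operatorname{Id}$ on this ball, then $\|\nabla\Phi(x)-\nabla E(x)\|\le4\kappa\gamma+3\rho^{-1/2}$.*

*(iv) If $\|\nabla\Phi(x)\|\le21$ and $\nabla^2\Phi(x)\succeq-\rho\operatorname{Id}$, then some $c\in\mathcal K\cap B(x,12/\rho)$ satisfies $E\ge E(c)-23/\rho$ on $\mathcal K\cap B(c,1/\rho)$.*

**Remark 3.2.** Let $\phi=\lambda\Phi$ with $\lambda\rho<1/8$, and let $g$ be its Moreau envelope. Then $D=\operatorname{Prox}_\phi=(\operatorname{Id}+\nabla\phi)^{-1}=\operatorname{Id}-\nabla g$ is a diffeomorphism of $\mathbb R^n$, and $g$ is analytic and bounded below. Since $\nabla^2g=\operatorname{Id}-(\operatorname{Id}+\nabla^2\phi\circ D)^{-1}$, condition (2) holds with $L\le4\lambda\rho<1/2$.

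## 4. Universality of PnP methods with proximal denoisers

We study the three schemes of Hurault et al. (2022b). PnP-PGD is
$$x_{k+1}=D(x_k-\lambda\nabla f(x_k)).\tag{3}$$
The two versions of PnP-DRS, which also cover PnP-ADMM by a change of variables, are
$$x_k=\operatorname{Prox}_{h_1}(\zeta_k),\qquad z_k=\operatorname{Prox}_{h_2}(2x_k-\zeta_k),\qquad\zeta_{k+1}=\zeta_k+z_k-x_k,\tag{4}$$
with $(h_1,h_2)=(\lambda f,\phi)$ or $(\phi,\lambda f)$. The starting point is $x_0$ in (3) and $\zeta_0$ in (4).

Let $\mathcal F_R$ be the set of real-analytic, possibly nonconvex functions $f$ with $1$-Lipschitz gradient and $\|\nabla f(0)\|\le R$. It contains $\frac12\|Ax-y\|^2$ whenever $\|A\|\le1$ and $\|A^\top y\|\le R$.

### 4.1. Simulation of first-order methods

**Definition 4.1.** A *method with $T$ queries and radius $R$* consists of $u_0=0$ and arbitrary maps $u_t:(\mathbb R^n)^t\to B(0,R)$ for $1\le t\le T$. A *$\delta$-output on $f$* is any point $u_T(v_0,\dots,v_{T-1})$ such that
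$$\|v_t-\nabla f(u_t(v_0,\dots,v_{t-1}))\|\le\delta\qquad(0\le t<T).$$

The maps may be discontinuous, change at each step and use the whole history.

**Theorem 4.2** (Universality, proof in Appendix B). *Let $n\ge3$, $T\ge1$, $0<\delta\le R$ and $\lambda_0=(\delta/2R)^{CT}$. For every method with $T$ queries and radius $R$, there is a real-analytic $\Phi$ such that the following holds for all $\lambda\in(0,\lambda_0]$, with $\phi=\lambda\Phi$.*

*(i) The denoiser $D=\operatorname{Prox}_\phi$ satisfies (2) with $L<1/2$. Its potential $g$ is analytic and bounded below, and $\operatorname{Im}(D)=\mathbb R^n$.*

*(ii) Let $f\in\mathcal F_R$. For each of the three schemes and almost every starting point in $B(0,\lambda_0R)$, the values $F(x_k)$ are nonincreasing and $x_k$ converges to a stationary point $\hat x$ of $F$. This point lies within $\delta$ of a $\delta$-output of the method on $f$.*

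*(iii) If $f$ is analytic, bounded below and has $1$-Lipschitz gradient, the iterates from this ball converge even when $f\notin\mathcal F_R$, and $\|\hat x\|\le C\big(R+\sqrt{f(0)-\inf f}\big)$.*

Any potential with bounded Hessian can be scaled until $L<1$. What (2) really limits is the curvature of $\phi$ relative to $\lambda$. The quantitative content of the theorem is that $\lambda_0$ depends neither on $n$ nor on the method.

**Corollary 4.3** (Unrolled networks). *If every $u_t$ is $\Lambda$-Lipschitz for the norm $\max_j\|v_j\|$, with $\Lambda\ge1$, then $\hat x$ is within $(\Lambda+1)^T\delta$ of the exact output of the method.*

*Proof.* The largest error $e_t$ among the first $t$ answers satisfies $e_0=0$ and $e_{t+1}\le\delta+\Lambda e_t$. The final error is at most $\delta+\Lambda e_T\le\delta\sum_{j=0}^T\Lambda^j$. ∎

### 4.2. Iteration count and denoising performance

Theorem 4.2 gives no rate, because the iterates may linger near saddle points. A very small random perturbation gives a polynomial bound.

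**Proposition 4.4** (proof in Appendix C). *Fix $T,\delta,R,\lambda$ as above, let $n$ be large enough in terms of these parameters, and let $f\in\mathcal F_R$ be quadratic. Run (3) from $0$ in epochs of $\lceil\log^2n\rceil$ iterations. Begin each epoch by adding an independent uniform vector of $B(0,Rn^{-8})$ to the current point $\bar x$. If all iterates of the epoch stay within $Rn^{-3}$ of $\bar x$, stop and return $\bar x$.*

*This procedure stops within $n^7$ iterations. With probability at least $1-1/n$, it returns a point within $\delta$ of a $\delta$-output.*

The iterates only visit a thin set. Elsewhere, $D$ can be replaced by any denoiser of the form (2) whose residual is small.

**Proposition 4.5** (proof in Appendix C). *Let $\lambda_0$ be the constant of Theorem 4.2 for radius $2R$. Let $D_0=\operatorname{Id}-\nabla g_0$, where $g_0$ is $\mathcal C^2$ and bounded below, $\|\nabla^2g_0\|\le L_0<1$, and $\|\nabla g_0\|\le(1-L_0)\lambda_0R$ on $B(0,40R)$. Let $\lambda\le(1-L_0)\lambda_0$, and let $\pi$ be any distribution of noisy images.*

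*There are a point $\bar x\in B(0,\delta)$ and a denoiser of the form (2) that equals $D_0$ outside a set of $\pi$-measure at most $2^{-n}$, with the following property. For every $f\in\mathcal F_R$ and almost every starting point in $B(\bar x,\lambda_0R)$, the three schemes converge to within $2\delta$ of a $2\delta$-output.*

The simulated method may be optimal or useless. In this regime, a denoising score and a convergence guarantee together say nothing about restoration quality.

## 5. Application to image restoration

### 5.1. Arbitrary operators and noise models

Let $\mu$ be a prior on the unit ball. For a likelihood proportional to $e^{-\vartheta f}$, the posterior mean is
$$m(f)=\frac{\int x\,e^{-\vartheta f(x)}\,d\mu(x)}{\int e^{-\vartheta f(x)}\,d\mu(x)}.$$
Gaussian noise corresponds to $f=\frac12\|Ax-y\|^2$ and $\vartheta=n/\nu^2$. A higher noise level $\nu'$ is covered by multiplying $A$ and $y$ by $\nu/\nu'$.

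**Theorem 5.1** (Bayes optimality, proof in Appendix D). *Let $n\ge3$, $R\ge1$ and $\vartheta,\varepsilon>0$. For every $\mu$, there are $\lambda>0$ and one denoiser as in Theorem 4.2(i) with the following property. For every $f\in\mathcal F_R$ and almost every starting point in $B(0,\lambda)$, the three schemes converge to a point within $\varepsilon$ of $m(f)$.*

### 5.2. Deblurring, super-resolution and inpainting

Let the pixels form a planar grid, periodic or not, with the $\ell^\infty$ distance. Call $A$ *$d$-local* if $\|A\|\le1$ and each row is supported on a set of diameter at most $d$. This includes all masks and all blurs of bounded support, even spatially varying ones, followed by any subsampling.

Let $X\sim\mu$ and $y=AX+\nu Z$. Let $y^{(i)}$ collect the measurements whose rows are supported within distance $W$ of pixel $i$, and set
$$\operatorname{mmse}_W(A)=\frac1n\sum_i\mathbb E\big(X_i-\mathbb E[X_i\mid y^{(i)}]\big)^2 .$$
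No estimator with receptive radius $W$ does better, whatever its size, even if it is trained for this $A$ alone. When $W$ is the diameter of the image, this is the Bayes risk.

**Theorem 5.2** (Local operators, proof in Appendix D). *For each $d\ge0$ there is a constant $C_d$ such that the following holds. Let $\varepsilon,\nu\in(0,1]$, $W\ge1$ and*
$$0<\lambda\le\Big(\frac{\varepsilon\nu}{2W}\Big)^{C_d}.$$
*For every $n\ge3$ and every prior on $[0,1]^n$, there is one denoiser as in Theorem 4.2(i) such that*
$$\mathbb E\|\hat x-X\|^2\le\operatorname{mmse}_W(A)+\varepsilon\qquad\text{for every $d$-local }A .$$
*Here $\hat x$ is the limit of any of the three schemes, started from an independent uniform point of $B(0,\lambda)$.*

### 5.3. Lower bounds

Let the pixels be independent Bernoulli variables of mean $1/4$. Observe each pixel independently with probability $1/2$, with noise level $\nu=1$. Let $A$ be the resulting selection operator and $f=\frac12\|Ax-y\|^2$. For a possibly randomized estimator $\hat x(A,y)$, let $\mathcal E$ be its mean squared error minus the Bayes risk, averaged over $A$. Below, $D$, $\phi$ and $\lambda$ do not depend on $(A,y)$.

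**Theorem 5.3** (proof in Appendix E). *There is an absolute $c>0$ such that, for every $n$:*

*(i) If $\hat x$ is a fixed point of (3), with $D$ $2$-Lipschitz and $0<\lambda\le1$, then $\mathcal E\ge c\lambda^3$.*

*(ii) If moreover $D$ is nonexpansive, then $\mathcal E\ge c$.*

*(iii) If $\hat x$ is a global minimizer of $\lambda f+\phi$, for any proper $\phi$ and any $\lambda>0$, then $\mathcal E\ge c$.*

Part (i) covers all stationary points of (1) for all denoisers (2). On the same example, Theorem 5.2 with $d=0$ and $W=1$ gives $\mathcal E\le2\lambda^{1/C_0}$ for small $\lambda$ and all $n\ge3$. The best excess risk is therefore bounded above and below by powers of $\lambda$.

## 6. Conclusion

Convergence, conservativity and ignorance of the operator impose no fixed loss on PnP restoration. One proximal denoiser can reproduce any first-order method and approach the Bayes estimator for all operators. In general this requires an expansive denoiser, a small $\lambda$, and convergence to points that are not global minimizers. The optimal exponent of $\lambda$ remains open, as does the question of how much of this gain a trained network can obtain.

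## References

- E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.
- R. Cohen, Y. Blau, D. Freedman, E. Rivlin. It has potential: gradient-driven denoisers for convergent solutions to inverse problems. NeurIPS, 2021.
- A. Curtis, M. Powell, J. Reid. On the estimation of sparse Jacobian matrices. J. Inst. Math. Appl., 1974.
- J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. STOC, 2021.
- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? IEEE Trans. Signal Process., 2011.
- R. Gribonval, P. Machart. Reconciling "priors" and "priors" without prejudice? NIPS, 2013.
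- S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.
- S. Hurault, A. Leclaire, N. Papadakis. Gradient step denoiser for convergent plug-and-play. ICLR, 2022a.
- S. Hurault, A. Leclaire, N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. ICML, 2022b.
- S. Hurault, A. Chambolle, A. Leclaire, N. Papadakis. Convergent plug-and-play with proximal denoiser and unconstrained regularization parameter. J. Math. Imaging Vis., 2024.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.
- O. Leong, Y. Traonmilin. A recovery theory for diffusion priors. arXiv:2509.20511, 2025.
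- J. Liu, S. Asif, B. Wohlberg, U. Kamilov. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. NeurIPS, 2021.
- K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.
- H. Pritchard, R. Parhi. Plug-and-play methods provably converge even with improperly trained denoisers. arXiv:2609.33087, 2026.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- S. Venkatakrishnan, C. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. GlobalSIP, 2013.
- K. Zhang, Y. Li, W. Zuo, L. Zhang, L. Van Gool, R. Timofte. Plug-and-play image restoration with deep denoiser prior. IEEE TPAMI, 2021.

## A. Proof of Proposition 3.1

Choose a finite $\mathcal C\subset\mathcal K$ such that each $c\in\mathcal K$ has a $c'\in\mathcal C$ with $\|c-c'\|\le\rho^{-4}$ and $|E(c)-E(c')|\le\rho^{-4}$. The volume bound for nets, applied to the graph of $E$, allows $\log|\mathcal C|\le C_\rho n$. Put $\tau=\eta/(3n+2\log|\mathcal C|)$ and define
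$$\Phi(x)=\min_p\Big\{\sum_cp_c\Big(E(c)+\tfrac\rho2\|x-c\|^2\Big)+\tfrac\rho2\|x-m\|^2+\tau\sum_cp_c\log p_c\Big\},\tag{5}$$
where $p$ ranges over probability vectors on $\mathcal C$ and $m=\sum_cp_cc$. The objective is strictly convex in $p$. Its minimizer is characterized by
$$p_c\propto e^{-E_\xi(c)/\tau},\qquad E_\xi(c)=E(c)+\tfrac\rho2\|c-\xi\|^2,\qquad\xi=2x-m .$$

**(i)** As a function of $\xi$, the mean $m$ of this Gibbs vector is analytic, with Jacobian $S=(\rho/\tau)\operatorname{Cov}(p)\succeq0$. Hence $\xi\mapsto\xi+m(\xi)=2x$ is an analytic diffeomorphism, and $\Phi$ is analytic. The envelope theorem gives
$$\nabla\Phi(x)=2\rho(x-m)=\rho(\xi-m),\qquad\nabla^2\Phi(x)=2\rho\big(2(\operatorname{Id}+S)^{-1}-\operatorname{Id}\big).\tag{6}$$
The first two bounds follow. The derivative of $S$ in $\xi$ is $(\rho/\tau)^2$ times a third central moment, which has norm at most $32^3$. Since $1/\tau\le C_\rho n$ and $\xi$ is $2$-Lipschitz in $x$, the last bound follows too.

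**(ii)** The entropy term is at least $-\eta/2$, which gives the lower bound. For $\|x\|\le19$, replacing $c$ by its net point changes both $E(c)+\rho\|x-c\|^2$ and $E_\xi(c)$ by at most $71\rho^{-3}\le\eta/2$. A Dirac mass in (5) then gives the upper bound. For the same $x$, the Gibbs variational principle yields
$$\sum_cp_cE_\xi(c)\le\min_{\mathcal K}E_\xi+\eta .\tag{7}$$

**(iii)** By (5), $\|\xi-x\|=\|x-m\|\le\gamma$, and some $c$ satisfies $E(c)-\min E+\frac\rho2\|x-c\|^2\le\frac\rho2\gamma^2$. Thus $\min_{\mathcal K}E_\xi\le\min E+\frac52\rho\gamma^2$. A minimizer $c^*$ therefore has $\|c^*-\xi\|\le\sqrt5\gamma$ and $\|c^*-x\|<4\gamma$. In particular, $\nabla E(c^*)=\rho(\xi-c^*)$.

We claim that $E_\xi(c)-E_\xi(c^*)\ge\frac\rho8\|c-c^*\|^2$ on $\mathcal K$. Inside $B(x,5\gamma)$ this follows from strong convexity. Outside, $t=\|c-\xi\|\ge4\gamma$, and the difference is at least $\frac\rho2(t^2-5\gamma^2)\ge\frac\rho8(t+\sqrt5\gamma)^2$.

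By (7) and Jensen's inequality, $\rho\|m-c^*\|\le\sqrt{8\rho\eta}\le3\rho^{-1/2}$. By (6), $\nabla\Phi(x)=\nabla E(c^*)+\rho(c^*-m)$, which proves (iii).

**(iv)** By (6), the Hessian condition means $S\preceq3\operatorname{Id}$. Hence $\rho\sum_cp_c\|c-m\|^2\le3n\tau\le\eta$. Also $\|x-m\|\le21/(2\rho)$, so (7) applies. Some $c\in\mathcal C$ therefore satisfies
$$E_\xi(c)-\min_{\mathcal K}E_\xi+\rho\|c-m\|^2\le2\eta .$$
Then $\rho\|c-m\|\le1$, so $\|x-c\|\le12/\rho$ and $\rho\|\xi-c\|\le22$. For $c'\in\mathcal K\cap B(c,1/\rho)$, the inequality $E_\xi(c')\ge E_\xi(c)-2\eta$ gives $E(c')\ge E(c)-22.5/\rho-2\eta\ge E(c)-23/\rho$. ∎

## B. Proof of Theorem 4.2

We embed the decision tree of the method in $\mathbb R^n$. Each node is a small chamber near its query point. There the data term deflects the iterate toward an exit that encodes the gradient. The tree has only $e^{O(n)}$ nodes, so it fits in a bounded ball with gaps independent of $n$.

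Replacing $f$ by $f(R\,\cdot)/R^2$ and $\delta$ by $\delta/R$, we assume $R=1$. Set
$$\beta=10^{-4}\delta^2,\qquad M=(100/\beta)^{2T},\qquad\chi=M^{-4},$$
$$r=\chi^3,\qquad\kappa=\chi^{-7},\qquad h=\beta/\kappa,\qquad\gamma=\chi^{11},\qquad\rho=\chi^{-23}.$$
Note that $M\ge\max(10^{12},T,1/\beta)$ and $h\ge\chi^8$. Choose the constant $C$ so that $\lambda_0\le\chi^{70}$.

### B.1. The landscape

**The tree.** Fix orthonormal vectors $e_1,e_2$. The *axis* $e$ of a node is $e_1$ at even depth and $e_2$ at odd depth. Let $P$ be the orthogonal projection onto $e^\perp$. Let $\mathcal V_e$ be a maximal $\beta$-separated subset of the ball of radius $40$ in $e^\perp$, so that $|\mathcal V_e|\le(81/\beta)^n$.

A node of depth less than $2T$ has one child for each label $\ell\in\mathcal V_e$. There are at most $M^n$ nodes. A node $a=(\ell_1,\dots,\ell_j)$ determines the answers
$$v_t=\ell_{2t+1}+\langle\ell_{2t+2},e_1\rangle e_1\qquad(2t+2\le j)$$
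and the target $u(a)=u_{\lfloor j/2\rfloor}(v_0,\dots,v_{\lfloor j/2\rfloor-1})$.

Call the edge from $a$ to $(a,\ell)$ *correct* if $\|\ell-P\nabla f(u(a))\|\le\delta/2$. If all edges leading to a leaf $a$ are correct, then $u(a)$ is a $\delta$-output.

**The chambers.** Choose centres $q_a\in B(u(a),\delta/8)$ at mutual distances at least $\chi$, starting with $re_1$ for the root. A greedy choice succeeds because $M^n(8\chi/\delta)^n<1$.

The chamber $\mathcal K_a$ of a leaf is the single point $q_a$. It is its own entrance and has energy $E=-3000T$. For an internal node of depth $j$, write $x=q_a+se+w$ with $w\perp e$, and set
$$\mathcal K_a=\{-r\le s\le0,\ \|w\|\le r\}\ \cup\bigcup_{\ell\in\mathcal V_e}\{0\le s\le h,\ \|w+\ell/\kappa\|\le h-s\},$$
$$E=-1500j-120s+\tfrac\kappa2\|w\|^2 .$$
This is a cylinder with small cones on one face, contained in $B(q_a,2r)\subset B(0,2)$. Its *entrance* is $q_a-re$, and its *exit* with label $\ell$ is the tip $q_a+he-\ell/\kappa$. The entrance of the root is $0$.

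**The wires.** We join each exit $p$ to the entrance $p'$ of the corresponding child by a wire $[p,z]\cup[z,p']$. Call $p$ and $p'$ *terminals*. Distinct terminals are at least $h$ apart. The point $z$ is chosen in $B(10(e-e'),1)$, where $e$ and $e'$ are the axes of the parent and the child. Both segments then have length at most $18$, and
$$\langle z-p,e\rangle\ge\tfrac13\|z-p\|,\qquad\langle z-p',-e'\rangle\ge\tfrac13\|z-p'\|.\tag{8}$$

Let $O$ be a point or a segment at distance at least $d_0$ from $p$. Suppose $p+\theta(z-p)$ is within $\chi d_0$ of $O$ for some $\theta\in[0,1]$. Then $\theta\ge d_0/36$, so $z$ is within $36\chi$ of a fixed affine plane containing $p$ and $O$. Such points $z$ fill a fraction at most
$$\tfrac n2(36\chi)^{n-2}\le(7M^{-4/3})^n$$
of a unit ball, since $n-2\ge n/3$. The same holds for $p'$.

Choose the wires one after another. For the segment issued from each terminal, require a distance of at least

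- $\chi^2/2$ from the centre of every chamber not containing that terminal;
- $\chi h$ from every other terminal;
- $\chi^2h$ from every earlier wire.

The estimate above applies with $d_0=\chi/2$, $h$ and $\chi h$ respectively. In the last case it uses the second requirement for the earlier wires. There are at most $10M^n$ constraints, and $10(7M^{-1/3})^n<1$, so a suitable $z$ exists.

Let $\mathcal K\subset B(0,16)$ be the union of all chambers and wires, which we call *pieces*. Terminals are assigned to their chambers. Each wire is a simple path, by the second requirement. Extend $E$ to it affinely in arc length. Then $E$ is continuous and $-3000T\le E\le\rho$. The landscape has two properties.

**(S) Separation.** *If two points of different pieces are within $3\gamma$, then the pieces are a chamber and a wire attached to it, and both points are within $12\gamma$ of the common terminal.*

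Indeed, the three requirements leave only a chamber and a segment issued from it. By (8), the point of the segment is then within $9\gamma$ of the terminal.

**(D) Descent.** *From every point of $\mathcal K$, a path in $\mathcal K$ leads to a leaf, with $E$ decreasing at rate at least $40$ per unit length.*

In a cylinder, increase $s$ to $0$, then move radially until $\kappa\|w\|\le40$. By maximality of $\mathcal V_e$, the point now lies in a cone. In a cone, move straight to the tip, at rate at least $120/\sqrt2-41>40$. On a wire the rate is at least $1498/36>40$.

Let $\Phi$ be given by Proposition 3.1 for $(\mathcal K,E,\rho)$. Part (i) of the theorem is Remark 3.2.

### B.2. Descent paths choose correct edges

Fix $f\in\mathcal F_1$ and let $U=f+\Phi$. On $B(0,19)$ we have $\|\nabla f\|\le20$ and $\|\nabla U\|\le71\rho$. Call $x_0,\dots,x_N$ *admissible* if $\|x_0\|\le1/\rho$ and
$$\|x_{k+1}-x_k+\lambda\nabla U(x_k)\|\le\lambda\gamma,\qquad U(x_l)\le U(x_k)+\gamma\quad(l\ge k).\tag{9}$$

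**Lemma B.1.** *An admissible sequence stays within $\gamma$ of $\mathcal K$. If also $\|\nabla U(x_N)\|\le1$ and $\nabla^2\Phi(x_N)\succeq-\rho\operatorname{Id}$, then $x_N$ is within $\delta$ of a $\delta$-output.*

*Proof.* **Confinement.** Proposition 3.1(ii) gives $\Phi(x_0)\le2$. If $\|x_k\|\le18$, then (9) gives $\Phi(x_k)\le400$. Hence some $c_k\in\mathcal K$ satisfies
$$E(c_k)+\tfrac\rho2\|x_k-c_k\|^2\le\Phi(x_k)+\eta\le401.\tag{10}$$
Since $E\ge-3000T$ and $\rho\gamma^2=1/\chi$, we get $\|x_k-c_k\|\le\gamma$. The next step has length at most $72\lambda\rho\le\gamma$, so $\|x_{k+1}\|\le18$. By induction, these facts hold for all $k$.

Since $\kappa r^2=1/\chi$, (10) also gives $\|w(c_k)\|\le r/2$ whenever $c_k$ is in an internal chamber. Finally $\|c_{k+1}-c_k\|\le3\gamma$. By (S), the pieces containing the $c_k$ form a walk on the tree, starting at the entrance of the root.

**The endpoint.** We have $\|\nabla\Phi(x_N)\|\le21$. By (D), the point given by Proposition 3.1(iv) is within $1/\rho$ of a leaf. Thus $x_N$ is within $13/\rho\le\gamma$ of that leaf, and the walk has entered every wire leading to it. It remains to show that the corresponding edges are correct.

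Consider one of them, from $a$ to $(a,\ell)$. Let $k_3$ be the index just before the first entry into its wire. Then $c_{k_3}\in\mathcal K_a$ is within $12\gamma$ of the exit $\ell$, and $s(x_{k_3})\ge h-13\gamma>0$.

**Crossing the cylinder.** Let $k_1\le k_3$ be the first index with $c_k\in\mathcal K_a$ and $s(c_k)\ge-r/2$. By (S), no outgoing wire of $a$ is visited earlier, and $c_{k_1-1}\in\mathcal K_a$. Writing $(s_k,w_k)$ for the coordinates of $x_k$, we obtain
$$|s_{k_1}+r/2|\le4\gamma,\qquad\|w_{k_1}\|\le r/2+\gamma .$$
Put $\bar\ell=P\nabla f(q_a)$ and $\omega_k=\kappa w_k+\bar\ell$. Since $\|\nabla f(q_a)\|\le3$, we have $\|\omega_{k_1}\|\le0.6\kappa r$.

Suppose $-0.6r\le s_k\le-5\gamma$ and $\|\omega_k\|\le0.6\kappa r$. Then $B(x_k,5\gamma)$ lies in the cylinder, and Proposition 3.1(iii) gives $\|\nabla\Phi(x_k)-\nabla E(x_k)\|\le5\chi^4$. Also $\|\nabla f(x_k)-\nabla f(q_a)\|\le2r$. By (9),
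$$100\lambda\le s_{k+1}-s_k\le130\lambda,\qquad\|\omega_{k+1}\|\le(1-\lambda\kappa)\|\omega_k\|+3r\lambda\kappa .$$
The assumptions therefore persist until the first index $k_2>k_1$ with $s_{k_2}>-6\gamma$. We have $s_{k_2}\le-5\gamma$, so $k_2<k_3$. At least $r/(300\lambda)$ steps have elapsed, and
$$\|\omega_{k_2}\|\le\kappa r\,e^{-\kappa r/300}+3r\le4r.\tag{11}$$

**Choosing the exit.** For $c\in\mathcal K_a$ with $|s|\le h$ and $\kappa\|w\|\le41$, a Taylor expansion of $f$ at $q_a$ gives
$$\Big|(f+E)(c)-U_a-\frac{\|\kappa w+\bar\ell\|^2}{2\kappa}\Big|\le123h+\frac{900}{\kappa^2}\le124h,\tag{12}$$
where $U_a$ does not depend on $c$. This applies to both $x_{k_2}$ and $c_{k_3}$. By (10), (9) and Proposition 3.1(ii),
$$(f+E)(c_{k_3})\le U(x_{k_3})+21\gamma\le U(x_{k_2})+22\gamma\le(f+E)(x_{k_2})+23\gamma .$$
Combining this with (11) and (12),
$$\|\kappa w(c_{k_3})+\bar\ell\|^2\le16r^2+496\beta+46\kappa\gamma\le500\beta=\delta^2/20 .$$
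Since $\|\kappa w(c_{k_3})+\ell\|\le12\kappa\gamma$, we conclude that $\|\ell-\bar\ell\|\le\delta/4$. Finally $\|\bar\ell-P\nabla f(u(a))\|\le\delta/8$, so the edge is correct. ∎

### B.3. The three schemes

Each scheme has the form $x_{k+1}=\mathcal T(x_k)$, with $\mathcal T$ a $\mathcal C^1$ diffeomorphism. For (3), $\mathcal T$ is a composition of two diffeomorphisms. For (4), it is conjugate to $\zeta\mapsto\zeta-\nabla h_1(x)-\nabla h_2(z)$, which is the identity minus a contraction.

The optimality conditions of the proximal steps give
$$(\operatorname{Id}+H_2)(\operatorname{Id}+H_1)(\mathcal Tx-x)=-\lambda\nabla U(x).$$
Here $H_1,H_2$ are averages of Hessians of $\phi$ or $\lambda f$, with norm at most $2\lambda\rho$, and $H_2=0$ for (3). Together with the descent lemma, this yields
$$\|\mathcal Tx-x+\lambda\nabla U(x)\|\le6\lambda^2\rho\|\nabla U(x)\|,\qquad U(\mathcal Tx)\le U(x)-\tfrac\lambda2\|\nabla U(x)\|^2.\tag{13}$$
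On $B(0,19)$ the first bound is at most $\lambda\gamma/2$. In all three schemes, $\|x_0\|\le2(\lambda_0+32\lambda\rho)\le1/\rho$. By induction and Lemma B.1, every initial segment of the iterates is admissible, and the iterates are bounded.

We use two published results.

- (Absil et al., 2005.) Let $U$ be analytic. A bounded sequence converges if $U(x_k)-U(x_{k+1})\ge c\|\nabla U(x_k)\|\|x_{k+1}-x_k\|$ for some $c>0$, and equal consecutive values imply equal iterates.
- (Lee et al., 2019.) Consider a $\mathcal C^1$ map with everywhere invertible Jacobian. The starting points whose orbits converge to a fixed point where the Jacobian has spectral radius greater than $1$ form a null set.

By (13) and the first result, $x_k\to\hat x$ with $\nabla U(\hat x)=0$. Let $H=\nabla^2U(\hat x)$, and let $J$ be the Jacobian of $\mathcal T$ at $\hat x$. Expanding (13) to second order gives
$$\langle Jv,HJv\rangle\le\langle v,Hv\rangle-\lambda\|Hv\|^2 .$$
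Suppose $\langle v,Hv\rangle<0$ for some $v$. For every $v'$ we have $\|Hv'\|^2\ge c_H|\langle v',Hv'\rangle|$, where $c_H$ is the smallest modulus of a nonzero eigenvalue of $H$. Thus $\langle J^kv,HJ^kv\rangle\to-\infty$ geometrically, and $J$ has spectral radius greater than $1$.

By the second result, $H\succeq0$ for almost every starting point. Then $\nabla^2\Phi(\hat x)\succeq-\operatorname{Id}$, and Lemma B.1 applies for all large $N$. There are finitely many leaves, so (ii) follows.

For (iii), put $a^2=1+f(0)-\inf f$. Then $\|\nabla f(0)\|\le\sqrt2a$ and $\|x_0\|\le Ca$. Inequality (13) still holds, so $\Phi(x_k)\le U(x_0)-\inf f\le C\rho a^2$. Proposition 3.1(ii) gives $\|x_k\|\le Ca$, and convergence follows as before. ∎

## C. Proofs of Propositions 4.4 and 4.5

### C.1. Proof of Proposition 4.4

We follow the two-point argument of Jin et al. (2017). Take $R=1$ and $J=\lceil\log^2n\rceil$. Implied constants do not depend on $n$.

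Over the first $n^7$ iterations, the perturbations raise $U$ by $O(1/n)$ in total and change each step by $O(n^{-8})$. For large $n$, the sequence is therefore admissible. By (13) and Cauchy–Schwarz, the iterations of a nonstopping epoch lower $U$ by at least $n^{-6}/(32\lambda J)$. Since $U$ has bounded oscillation on $B(0,19)$, the procedure stops after $O(n^6J^2)\le n^7$ iterations. By (9), the returned point has $\|\nabla U(\bar x)\|\le1$.

It remains to exclude stopping at a point $\bar x$ where $\nabla^2\Phi$ has an eigenvalue below $-\rho$. With $Q=\nabla^2f$, set
$$G=(\operatorname{Id}+\lambda\nabla^2\Phi(\bar x))^{-1}(\operatorname{Id}-\lambda Q).$$
This matrix is positive and self-adjoint for the inner product $\langle\cdot,(\operatorname{Id}-\lambda Q)\cdot\rangle$. Its top eigenvalue satisfies $\alpha\ge(1-\lambda)/(1-\lambda\rho)>1$. Let $v$ be a corresponding unit eigenvector.

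Suppose two perturbations differing by $tv$ both lead to stopping. By Proposition 3.1(i), each step multiplies the difference of the two trajectories by a matrix $G+O(1/n)$. After $J$ steps, this difference has norm at least $\alpha^J|t|/2$. Hence $|t|\le4n^{-3}\alpha^{-J}$.

Integrating along lines parallel to $v$, the conditional probability of stopping is at most $n\cdot n^8\cdot4n^{-3}\alpha^{-J}$. A union bound over $n^7$ epochs is at most $1/n$ for large $n$. Lemma B.1 concludes. ∎

### C.2. Proof of Proposition 4.5

Apply Theorem 4.2 with radius $2R$, normalized to $1$. The $4\gamma$-neighbourhood $\mathcal N$ of $\mathcal K$ is covered by $41M^n/r$ balls of radius $3r$. Therefore
$$\operatorname{vol}\mathcal N/\operatorname{vol}B(0,\delta)\le41M^nr^{-1}(3r/\delta)^n\le2^{-n}.$$
By Fubini's theorem, $\pi(\mathcal N+\bar x)\le2^{-n}$ for some $\bar x\in B(0,\delta)$. Translate the construction by $\bar x$. Since $f(\cdot+\bar x)\in\mathcal F_{2R}$, the translated denoiser $\operatorname{Id}-\nabla g$ simulates the method with accuracy $2\delta$.

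Apply Proposition 3.1 to $\mathcal K$ with energy $0$ and parameter $\gamma^{-2}$. Compose the result with a smooth cutoff that equals $1$ below $6$ and $0$ above $7$, and translate by $\bar x$. This gives $\psi:\mathbb R^n\to[0,1]$ whose first two derivatives are bounded by $C\gamma^{-4}$. It equals $1$ around every point within $2\gamma$ of $\mathcal K+\bar x$, and vanishes outside $\mathcal N+\bar x$.

Adjust constants so that $g(0)=g_0(0)$, and set $\tilde g=\psi g+(1-\psi)g_0$. On the support of $\psi$, the function $g-g_0$ and its gradient are bounded by $C\rho(1-L_0)\lambda_0$. Hence
$$\|\nabla^2\tilde g\|\le L_0+4\lambda\rho+C\gamma^{-4}\rho(1-L_0)\lambda_0<1 .$$
The schemes evaluate the denoiser only within $\gamma$ of their iterates, so replacing $g$ by $\tilde g$ leaves the iterates unchanged. ∎

## D. Proofs of the restoration theorems

### D.1. Proof of Theorem 5.1

The method queries a finite $\delta$-net of the unit ball, starting at $0$. It selects any $\tilde f\in\mathcal F_R$ whose gradients match the answers within $\delta$, and outputs $m(\tilde f)$. If there is no such $\tilde f$, it outputs $0$.

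For $\delta$-accurate answers, $\|\nabla f-\nabla\tilde f\|\le4\delta$ on the unit ball. There, $f-\tilde f$ is within $4\delta$ of a constant. Along the segment from $f$ to $\tilde f$, the derivative of the posterior mean is $-\vartheta\operatorname{Cov}(x,\tilde f-f)$, which has norm at most $4\vartheta\delta$. Theorem 4.2 gives $\|\hat x-m(f)\|\le(1+4\vartheta)\delta$, and it suffices to take $\delta$ small. ∎

### D.2. Proof of Theorem 5.2

Write $Q=A^\top A$ and $b=A^\top y$, so that $\nabla f(x)=Qx-b$. In this proof, $|\cdot|$ denotes the unnormalized Euclidean or Frobenius norm. Set
$$N_0=(2W+1)^2,\qquad J=\Big\lceil\frac{N_0^2}{\nu^4\varepsilon^2}\Big\rceil,\qquad\varsigma=J^{-3/2},\qquad N=(2W+2dJ+2d+1)^2 .$$
Let $V_i$ be the window of radius $W+dJ$ around pixel $i$. Let $Z',Z''$ be standard Gaussian vectors, independent of each other and of $(X,Z)$. Define
$$m_i(Q,o)=\mathbb E\big[X_i\mid(b+\varsigma Z')_{V_i}=o\big],\qquad S_i(Q,b)=\mathbb E_{Z'}\,m_i\big(Q,(b+\varsigma Z')_{V_i}\big).$$

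**Risk of $S$.** Let $B=A\sum_{j<J}(\operatorname{Id}-Q)^j$ and $P=BA^\top=\operatorname{Id}-(\operatorname{Id}-AA^\top)^J$. Then
$$y':=B(b+\varsigma Z')+\nu(\operatorname{Id}-P^2)^{1/2}Z''=AX+\nu\tilde Z+e,$$
where $\tilde Z$ is standard Gaussian and independent of $X$, and $e=-A(\operatorname{Id}-Q)^JX+\varsigma BZ'$. We have $t(1-t)^{2J}\le1/J$ on $[0,1]$ and $\|B\|\le J$, so $\mathbb E\|e\|^2\le2/J$.

The local Bayes rule $h_i(y^{(i)})=\mathbb E[X_i\mid y^{(i)}]$ has gradient $\nu^{-2}\operatorname{Cov}(X_i,(AX)^{(i)}\mid y^{(i)})$. It is therefore $\nu^{-2}\sqrt{N_0}$-Lipschitz. Moreover, $h_i(y'^{(i)})$ depends only on $(b+\varsigma Z')_{V_i}$ and $Z''$, so its risk is at least that of $m_i$. By Jensen's inequality, averaging $m_i$ over $Z'$ does not increase the risk. Each nonzero row of $A$ is used by at most $N_0$ pixels. Hence
$$\big(\mathbb E\|S(Q,b)-X\|^2\big)^{1/2}\le\operatorname{mmse}_W(A)^{1/2}+\frac{N_0}{\nu^2}\sqrt{2/J}\le\operatorname{mmse}_W(A)^{1/2}+2\varepsilon.\tag{14}$$

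**Stability of $S$.** With $V=V_i$, the log-likelihood defining $m_i$ is, up to a constant,
$$\mathcal L(x)=(Qx)_V^\top\big(\nu^2Q_{VV}+\varsigma^2\operatorname{Id}\big)^{-1}\big(o-\tfrac12(Qx)_V\big).$$
Let $\tilde Q$ come from another $d$-local operator. Let $\Delta_i$ be the Frobenius norm of the rows of $Q-\tilde Q$ indexed by $V$. These rows involve at most $N$ pixels. For $x\in[0,1]^n$, we thus have $|(Qx)_V|\le\sqrt N$ and $|((Q-\tilde Q)x)_V|\le\sqrt N\Delta_i$. The two inverse matrices have norm at most $\varsigma^{-2}$ and differ by at most $\varsigma^{-4}\Delta_i$. Consequently
$$|\mathcal L-\tilde{\mathcal L}|\le2\varsigma^{-4}\sqrt N\big[(|o|+\sqrt N)\Delta_i+|o-\tilde o|\big].$$
By the covariance formula of D.1, this also bounds $|m_i(Q,o)-m_i(\tilde Q,\tilde o)|$.

Average over $Z'$ and $i$. Each pixel lies in at most $N$ windows, and $0\le S_i\le1$. Cauchy–Schwarz gives
$$\|S(Q,b)-S(\tilde Q,\tilde b)\|^2\le4\varsigma^{-4}N^{3/2}\Big[(1+\|b\|)\frac{|Q-\tilde Q|}{\sqrt n}+\|b-\tilde b\|\Big].\tag{15}$$

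**Probing the operator.** We use the colouring technique of Curtis et al. (1974). Greedily colour the pixels with $k\le(4d+1)^2$ colours, so that distinct pixels of equal colour are more than $2d$ apart. Let $p_1,\dots,p_k$ be the indicators of the colour classes. Each row of $Q-\tilde Q$ has at most one nonzero entry of each colour, so
$$\tfrac1n|Q-\tilde Q|^2=\sum_j\|(Q-\tilde Q)p_j\|^2 .$$

The method queries $0,p_1,\dots,p_k$. It selects a $d$-local operator with $\|\tilde Qp_j-(v_j-v_0)\|\le2\delta$ for all $j$, and outputs $S(\tilde Q,-v_0)$. If none exists, it outputs $0$. For $\delta$-accurate answers, $|Q-\tilde Q|/\sqrt n\le4\delta\sqrt k$ and $\|b+v_0\|\le\delta$.

**Conclusion.** Apply Theorem 4.2 with $T=k+1$ and $R=1/\varepsilon$. Take $\delta$ to be a sufficiently large power of $\varepsilon\nu/2W$, with an exponent depending only on $d$. By (15), $\|\hat x-S(Q,b)\|\le\varepsilon$ almost surely on the event $\|b\|\le R$.

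Let $\Pi$ be the orthogonal projection onto the range of $A$. Then $\|b\|\le\|\Pi y\|$, $f(0)-\inf f=\frac12\|\Pi y\|^2$ and $\mathbb E\|\Pi y\|^4\le C$. On the event $\|b\|>R$, Theorem 4.2(iii) gives $\|\hat x-S(Q,b)\|\le C\|\Pi y\|$. This event contributes at most $C/R^2$ to $\mathbb E\|\hat x-S(Q,b)\|^2$.

With (14) and $\operatorname{mmse}_W(A)\le1$, the risk of $\hat x$ is at most $\operatorname{mmse}_W(A)+C\varepsilon$. Replace $\varepsilon$ by $\varepsilon/C$. The resulting $\lambda_0$ is at least $(\varepsilon\nu/2W)^{C_d}$. ∎

## E. Proof of Theorem 5.3

The posterior mean $m$ equals $1/4$ at a hidden pixel. At a pixel with observed value $t$, it equals
$$a(t)=(1+3e^{1/2-t})^{-1}.$$
We have $0<a'\le1/4$, $a(1/2)=1/4$ and $a(1/4)<0.21$. By orthogonality, $\mathcal E=\mathbb E\|\hat x-m\|^2$.

For $0<\lambda\le1$, let $\zeta=m-\lambda\nabla f(m)$. It equals $1/4$ at a hidden pixel and $(1-\lambda)a(t)+\lambda t$ at an observed one. The latter equals $1/4$ for some $t_\lambda\in[1/4,1/2]$. Since $t-a(t)$ is increasing,
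$$\tfrac14-a(t_\lambda)=\lambda\big(t_\lambda-a(t_\lambda)\big)\ge0.04\lambda .$$
Let $I_\lambda=[t_\lambda-0.01\lambda,t_\lambda]$. Exchanging a hidden pixel with one observed in $I_\lambda$ changes its entry in $m$ by at least $0.04\lambda$, and its entry in $\zeta$ by at most $0.01\lambda$.

Let $p_\lambda$ be the probability that a pixel is observed with a value in $I_\lambda$. Then $c\lambda\le p_\lambda\le1/2$. Couple two copies of $(A,y)$, independently across pixels:

- with probability $p_\lambda$, the pixel is hidden in the first copy and observed in the second, with its value drawn conditionally on $I_\lambda$;
- with probability $p_\lambda$, the roles are reversed;
- otherwise the copies agree, with the remaining part of the pixel law.

Both copies have the correct distribution. Write $\Delta$ for the difference between the copies, and $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$. Then
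$$\|\Delta m\|_2\ge0.04\lambda\sqrt{2p_\lambda},\qquad\|\Delta\zeta\|_2\le0.01\lambda\sqrt{2p_\lambda}.\tag{16}$$

**(i)** The map $\operatorname{Id}-\lambda\nabla f$ is nonexpansive, so $\|D(\zeta)-m\|\le3\|\hat x-m\|$. Hence $\|\Delta m\|_2\le2\|\Delta\zeta\|_2+6\sqrt{\mathcal E}$. By (16), $\mathcal E\ge c\lambda^3$.

**(ii)** Put $u=-\nabla f(\hat x)$. Nonexpansiveness gives $\|\Delta\hat x\|\le\|\Delta\hat x+\lambda\Delta u\|$. By convexity of $t\mapsto\|\Delta\hat x+t\Delta u\|$, the same inequality holds with $1$ in place of $\lambda$. Use the coupling and the vector $\zeta$ defined for the parameter $1$. Then $\|\Delta m\|_2\le\|\Delta\zeta\|_2+4\sqrt{\mathcal E}$, and (16) gives $\mathcal E\ge c$.

**(iii)** Use the coupling for the parameter $1$, so that $I_1=[0.24,0.25]$. Adding the two global optimality inequalities eliminates $\phi$:
$$(f_1-f_2)(\hat x_1)\le(f_1-f_2)(\hat x_2).$$
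At an exchanged pixel $i$, let $t_i$ be the observed value. Let $\hat x_i^{\rm o}$ and $\hat x_i^{\rm h}$ be the estimates in the copies where the pixel is observed and hidden. Summing over exchanged pixels, the inequality reads
$$\sum_i(\hat x_i^{\rm o}-t_i)^2\le\sum_i(\hat x_i^{\rm h}-t_i)^2 .$$
On $I_1$ we have $|a(t)-t|\ge0.03$ and $|1/4-t|\le0.01$. Divide by $n$, take expectations and apply the triangle inequality:
$$0.03\sqrt{2p_1}-\sqrt{2\mathcal E}\le0.01\sqrt{2p_1}+\sqrt{2\mathcal E}.$$
Thus $\mathcal E\ge10^{-4}p_1$. ∎
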